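# VISCOSITY ITERATION FOR NON-LIPSCHITZ PSEUDOCONTRACTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let $K$ be a closed convex subset of a reflexive Banach space with a uniformly Gâteaux differentiable norm, and assume that the nonempty bounded closed convex subsets of $K$ have the fixed point property for nonexpansive mappings. Given a pseudocontraction $T:K\to K$ with a fixed point and a contraction $f:K\to K$, we study the process $z_{n+1}=\mu_n(\alpha_nTz_n+(1-\alpha_n)z_n)+(1-\mu_n)f(z_n)$. For uniformly continuous $T$ we prove strong convergence under Udomene's parameter conditions, with $\alpha_n^2=o(1-\mu_n)$ replaced by a condition involving the modulus of continuity. For $\nu$-Hölder maps it suffices that $\alpha_n^{1+\nu/(1-\nu+\nu^2)}=o(1-\mu_n)$. For merely continuous $T$ we prove strong convergence with parameters computed from the iterates. Some dependence on $T$ is unavoidable: in a uniformly convex, uniformly Gâteaux differentiable renorming of $\ell_2$, no parameters fixed in advance serve for all uniformly continuous pseudocontractions.

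## 1. Introduction

Throughout, $E$ is a real Banach space, $K\subset E$ is nonempty, closed and convex, and
$$J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$
A map $T:K\to E$ is a *pseudocontraction* if for all $x,y\in K$ some $j\in J(x-y)$ satisfies $\langle Tx-Ty,j\rangle\le\|x-y\|^2$. It is a *strong pseudocontraction* if the right side can be multiplied by a constant less than $1$. We write $F(T)$ for the set of fixed points, and f.p.p. for the fixed point property for nonexpansive self-mappings.

In Hilbert space, an explicit iteration finds fixed points of pseudocontractions under very weak continuity assumptions. The following is a case of a theorem of Bruck (see also [10]).

**Theorem 1.1** [1]. *Let $E$ be a Hilbert space, $K$ bounded, and $T:K\to K$ a demicontinuous pseudocontraction. Take $u,z_1\in K$, $\lambda_n=(n+n_0)^{-a}$ and $\theta_n=(n+n_0)^{-b}$, where $0<b<\min\{a,1-a\}$ and $n_0$ is large. Then $z_{n+1}=(1-\lambda_n)z_n+\lambda_nTz_n+\lambda_n\theta_n(u-z_n)$ converges strongly to the point of $F(T)$ nearest to $u$.*

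Extensions to uniformly smooth spaces were given by Reich [16, 17] and by Chidume and Zegeye [4]. For Lipschitz maps, the latter authors [3] treated uniformly Gâteaux differentiable norms. In that setting Udomene [18] considered the process
$$z_1\in K,\qquad z_{n+1}=\mu_n\big(\alpha_nTz_n+(1-\alpha_n)z_n\big)+(1-\mu_n)f(z_n),\tag{1.1}$$
with $\alpha_n,\mu_n\in(0,1)$. In terms of $\beta_n:=1-\mu_n$, the conditions in [18] are:

- **(C1)** $\alpha_n$ decreases to $0$, $\beta_n=o(\alpha_n)$, and $\sum\beta_n=\infty$;
- **(C2)** $|\beta_n-\beta_{n-1}|=o(\beta_n^2)$ and $(\alpha_{n-1}-\alpha_n)/\alpha_{n-1}=o(\beta_n)$;
- **(C3)** $\alpha_n^2=o(\beta_n)$.

**Theorem 1.2** [18, Theorem 3.2]. *Assume that $E$ is reflexive with a uniformly Gâteaux differentiable norm, that $K$ is bounded, and that its nonempty closed convex subsets have the f.p.p. Let $f:K\to K$ be a contraction and $T:K\to K$ a pseudocontraction with $\|Tx-Ty\|\le\phi(\|x-y\|)$, where $\sup_{0<t<1}\phi(t)/t<\infty$. Under (C1)–(C3), the sequence (1.1) converges strongly to the unique $p$ such that*
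$$p\in F(T),\qquad\langle p-f(p),J(p-q)\rangle\le0\quad\text{for all }q\in F(T).\tag{1.2}$$

The theorem is phrased in [18] for uniformly continuous maps, but the bound on $\phi(t)/t$ is a standing assumption there, as it is in [2]. Subdividing segments shows that it forces $T$ to be Lipschitz. Without that bound, the argument of [18] requires $\alpha_n\phi(\alpha_n)=o(\beta_n)$, which for a $\nu$-Hölder map means $\alpha_n^{1+\nu}=o(\beta_n)$.

For merely continuous $T$ in this class of spaces, convergence of the implicit path is due to Morales and Jung [14]; see also [13]. The iterations known to us for such maps are implicit, or converge under an additional hypothesis on the iterates; see [5, 7].

Our purpose is to remove the Lipschitz condition from Theorem 1.2. Under its geometric hypotheses, and allowing unbounded $K$ when $F(T)\ne\emptyset$, we prove the following.

1. For uniformly continuous $T$, convergence holds under (C1), (C2) and a condition on the modulus of continuity that reduces to (C3) for Lipschitz maps (Theorem 3.2). For $\nu$-Hölder maps with $0<\nu<1$, the exponent $1+\nu$ improves to $1+\nu/(1-\nu+\nu^2)$. The gain comes from estimating a convex combination of the newest iterate and a much older one.
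2. For every continuous $T$, convergence holds with parameters computed by an explicit rule (Theorem 3.4). Each step needs one new value of $T$ and of $f$. Adaptive steps were used earlier by Kazimierski [8] for strong pseudocontractions in $p$-smooth spaces.

We then show that the parameters cannot in general be chosen independently of $T$ (Theorem 3.5 and Corollary 3.6). In particular, Theorem 1.2 becomes false if the bound on $\phi(t)/t$ is replaced by uniform continuity.

## 2. Preliminaries

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $y$, the quotient $(\|x+ty\|-\|x\|)/t$ converges as $t\to0$, uniformly over $\|x\|=1$. Equivalently, $J$ is single-valued and each function $x\mapsto\langle y,Jx\rangle$ is uniformly continuous on bounded sets. The *modulus of smoothness* is
$$\rho_E(\tau)=\sup\big\{\tfrac12(\|x+\tau y\|+\|x-\tau y\|)-1:\ \|x\|=\|y\|=1\big\}.$$
In every Banach space,
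$$\|x+y\|^2\ge\|x\|^2+2\langle y,j\rangle\qquad(j\in J(x)).\tag{2.1}$$

We shall refer to two hypotheses.

- **(H)** $T:K\to K$ is a continuous pseudocontraction, $f:K\to K$ is continuous, and there is $c\in(0,1]$ with $\langle f(x)-f(y),j\rangle\le(1-c)\|x-y\|^2$ for all $x,y\in K$ and all $j\in J(x-y)$.
- **(G)** $E$ is reflexive with a uniformly Gâteaux differentiable norm, and all nonempty bounded closed convex subsets of $K$ have the f.p.p.

Every contraction $f:K\to K$ meets the requirement in (H).

**Lemma 2.1** [19, Lemma 2.5]. *Let $a_n,\gamma_n\ge0$ and $\lambda_n\in[0,1]$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\sigma_n+\gamma_n$. If $\sum\lambda_n=\infty$, $\sigma_n\to0$ and $\sum\gamma_n<\infty$, then $a_n\to0$.*

Under (H), put
$$A=I-T,\qquad G=I-f,\qquad B_\varepsilon=(1-\varepsilon)A+\varepsilon G\quad(0<\varepsilon<1).$$
For $x,y\in K$ there is $j\in J(x-y)$ with
$$\langle B_\varepsilon x-B_\varepsilon y,j\rangle\ge c\varepsilon\|x-y\|^2.\tag{2.2}$$
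By Deimling's theorem [6, Corollary 1], a continuous strong pseudocontraction of $K$ into itself has exactly one fixed point. Hence $B_\varepsilon$ has a unique zero $x(\varepsilon)\in K$.

**Lemma 2.2.** *Assume (H). For $y\in K$, $h\ge0$ and $\varepsilon,\varepsilon'\in(0,1)$,*
$$c\varepsilon\|y-x(\varepsilon)\|\le\|B_\varepsilon y\|,\tag{2.3}$$
$$(1+c\varepsilon h)\|y-x(\varepsilon)\|\le\|y+hB_\varepsilon y-x(\varepsilon)\|,\tag{2.4}$$
$$\|x(\varepsilon')-x(\varepsilon)\|\le\frac{|\varepsilon'-\varepsilon|}{c\varepsilon'(1-\varepsilon)}\|Gx(\varepsilon)\|.\tag{2.5}$$
*If $q\in F(T)$, then $\|x(\varepsilon)-q\|\le\|Gq\|/c$.*

*Proof.* Inequalities (2.3) and (2.4) follow from (2.2) applied to $y$ and $x(\varepsilon)$. The other two follow from (2.3), because $B_{\varepsilon'}x(\varepsilon)=\frac{\varepsilon'-\varepsilon}{1-\varepsilon}Gx(\varepsilon)$ and $B_\varepsilon q=\varepsilon Gq$. □

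The next lemma is a form of the path theorems of [13, 14, 17, 18]. We give the usual Banach limit argument, arranged so that no boundedness of $f$ is needed.

**Lemma 2.3.** *Assume (H) and (G), and let $\varepsilon\to0$. If $F(T)\ne\emptyset$, then $x(\varepsilon)$ converges strongly to the unique solution of (1.2). Otherwise $\|x(\varepsilon)\|\to\infty$.*

*Proof.* Adding the inequalities (1.2) for two solutions $p,p'$ gives $c\|p-p'\|^2\le0$, so there is at most one solution. Suppose that $\varepsilon_i\to0$ and that $u_i=x(\varepsilon_i)$ is bounded. By the last assertion of Lemma 2.2, it suffices to find a subsequence of $\{u_i\}$ converging to a solution of (1.2).

For $y\in K$, (2.2) gives
$$c\varepsilon_i\|u_i-y\|^2\le-\langle B_{\varepsilon_i}y,J(u_i-y)\rangle.\tag{2.6}$$
Thus $\limsup_i\langle Ay,J(u_i-y)\rangle\le0$.

For $u\in K$, let $g(u)\in K$ be the fixed point of $y\mapsto\frac12(Ty+u)$. Then $g(u)+Ag(u)=u$, so $g$ is nonexpansive and $F(g)=F(T)$. Fix a Banach limit and put $\psi(u)=\operatorname{LIM}_i\|u_i-u\|^2$. With $y=g(u)$, (2.1) gives
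$$\|u_i-u\|^2\ge\|u_i-y\|^2-2\langle Ay,J(u_i-y)\rangle,$$
whence $\psi(g(u))\le\psi(u)$. Since $\psi$ is convex, continuous and coercive, its minimizers on $K$ form a nonempty bounded closed convex set. This set is $g$-invariant, so it contains some $p\in F(T)$.

Let $v=f(p)-p$ and $0<\lambda<1$. From $\psi(p)\le\psi(p+\lambda v)$ and (2.1) we get $\operatorname{LIM}_i\langle v,J(u_i-p-\lambda v)\rangle\le0$. Uniform Gâteaux differentiability allows us to let $\lambda\to0$. Then (2.6) with $y=p$ yields
$$c\operatorname{LIM}_i\|u_i-p\|^2\le\operatorname{LIM}_i\langle v,J(u_i-p)\rangle\le0.$$
Hence a subsequence converges to $p$. Finally, for $q\in F(T)$,
$$\varepsilon_i\langle Gu_i,J(u_i-q)\rangle=-(1-\varepsilon_i)\langle Au_i-Aq,J(u_i-q)\rangle\le0.$$
Dividing by $\varepsilon_i$ and passing to the limit along the subsequence gives (1.2). □

The following estimate is Kobayashi's [9]. We include a proof because we need to allow steps of length zero.

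**Lemma 2.4.** *Let $B:K\to E$ satisfy $\|u-v\|\le\|u-v+h(Bu-Bv)\|$ for $u,v\in K$ and $h\ge0$. Let $z_n\in K$, $\tau_n\ge0$ and $w_n=z_{n+1}-z_n+\tau_nBz_{n+1}$. If $\sum\tau_n<\infty$ and $\sum\|w_n\|<\infty$, then $\{z_n\}$ converges.*

*Proof.* Fix $m$, and put $s_i=\sum_{n=m}^{i-1}\tau_n$ and $W_i=\sum_{n=m}^{i-1}\|w_n\|$. We prove by induction on $i+k$ that
$$\|z_i-z_k\|\le(s_i-s_k)\|Bz_m\|+W_i+W_k\qquad(i\ge k\ge m).\tag{2.7}$$
The case $i=k$ is trivial. Let $i>k$ and $\tau=\tau_{i-1}$. If $k=m$ or $\tau=0$, the induction step follows from
$$\|z_i-z_k\|\le\|z_i-z_k+\tau(Bz_i-Bz_k)\|\le\|z_{i-1}-z_k\|+\|w_{i-1}\|+\tau\|Bz_k\|.$$
Otherwise put $\sigma=\tau_{k-1}$. Then
$$\begin{aligned}(\tau+\sigma)\|z_i-z_k\|&\le\|(\tau+\sigma)(z_i-z_k)+\tau\sigma(Bz_i-Bz_k)\|\\&\le\sigma\|z_{i-1}+w_{i-1}-z_k\|+\tau\|z_i-z_{k-1}-w_{k-1}\|.\end{aligned}$$
Apply the induction hypothesis to $(i-1,k)$ and $(i,k-1)$. The terms $\mp\tau\sigma\|Bz_m\|$ cancel, and (2.7) follows.

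Consequently $\limsup_{i,k\to\infty}\|z_i-z_k\|\le2\sum_{n\ge m}\|w_n\|$ for every $m$, so $\{z_n\}$ is Cauchy. □

Our last lemma supplies the building blocks of the counterexample. It produces a map that has a fixed point but, on a given finite set, pushes steadily in one direction.

**Lemma 2.5.** *Let $\gamma\in(0,1]$, $\xi\in[2,3]$ and $\delta>0$. Let $\Lambda\subset\mathbb R^2$ be finite, with $w\ne\delta$ for all $(s,w)\in\Lambda$. There is $\tau>0$ such that every Banach space $X$ with $\rho_X(\tau)>\gamma\tau$ contains a plane $V$, with a basis $x,y$ and a Lipschitz map $D:V\to V$, having these properties:*

(i) *$\|x\|=1$, and $\|sx+wy\|\ge|s|$ for all real $s,w$;*

(ii) *$\langle Dz-Dz',j\rangle\le0$ for all $z,z'\in V$ and $j\in J(z-z')$;*

(iii) *$D(\delta y)=\delta y$, and $\|Dz\|\le34\delta/\gamma$ on $V$;*

(iv) *for $(s,w)\in\Lambda$, the value $D(sx+wy)$ is $\delta x+\delta\xi y$ if $w<\delta$, and $\delta x$ if $w>\delta$.*

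*Proof.* Choose $\eta\in(0,\frac12)$ with
$$\eta(1+|s|+|w-\delta|)\le|w-\delta|\qquad((s,w)\in\Lambda),\tag{2.8}$$
and put $\tau=\gamma\eta/10$. Take unit vectors $x_0,y_0$ with $\|x_0+\tau y_0\|+\|x_0-\tau y_0\|>2+2\gamma\tau$. Let $\varphi_\pm$ be functionals of norm one norming $x_0\pm\tau y_0$. Then $\varphi_\pm(x_0)\ge1-2\tau$ and $(\varphi_+-\varphi_-)(y_0)\ge2\gamma$. The vector
$$y=\tfrac4\gamma\big(y_0-\tfrac12(\varphi_++\varphi_-)(y_0)\,x_0\big)$$
therefore satisfies $\|y\|\le8/\gamma$ and $\pm\varphi_\pm(y)\ge\frac4\gamma(\gamma-2\tau)\ge2$.

It follows that $\|x_0+\lambda y\|\ge1-2\tau+2|\lambda|$. This norm thus attains its minimum, which lies in $(0,1]$, at some $\lambda_0$ with $|\lambda_0|\le\tau$. Set $x=(x_0+\lambda_0y)/\|x_0+\lambda_0y\|$ and $V=\operatorname{span}\{x,y\}$. Then $x,y$ are independent, (i) holds, and $\varphi_\pm(x)\ge1-2\tau-8\tau/\gamma\ge1-\eta$.

Put $e_i=y+a_ix$, where $a_1=-1$ and $a_2=1/(\xi-1)$. As $|a_i|\le1$, we have $\pm\varphi_\pm(e_i)\ge1$, so $\|x+\lambda e_i\|\ge1-\eta+|\lambda|$. This norm is therefore minimized at some $\lambda_i$ with $|\lambda_i|\le\eta$. For $z=sx+wy$ write
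$$z=(s-a_iw)(x+\lambda_ie_i)+l_i(z)e_i,\qquad l_i(z)=w-\lambda_i(s-a_iw).$$
Minimality gives $\|z-l_i(z)e_i\|\le\|z\|$, and hence
$$l_i(z)\langle e_i,j\rangle=\|z\|^2-\langle z-l_i(z)e_i,j\rangle\ge0\qquad(j\in J(z)).\tag{2.9}$$

With $\chi(t)=\min\{1,\max\{0,t/\eta\}\}$, define
$$Dz=\delta\Big[y-\chi\big(l_1(z-\delta y)\big)e_1+(\xi-1)\chi\big(-l_2(z-\delta y)\big)e_2\Big].$$
Since $\chi$ is nondecreasing, $Dz-Dz'$ is a nonnegative combination of the vectors $-l_i(z-z')e_i$. So (2.9) gives (ii). Also $D(\delta y)=\delta y$ and $\|Dz\|\le\delta(4\|y\|+2)$, which gives (iii). For $(s,w)\in\Lambda$, (2.8) shows that $l_i(sx+(w-\delta)y)$ has the sign of $w-\delta$ and absolute value at least $\eta$. This gives (iv). □

## 3. Main results

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. Note that $\omega(Mt)\le M\omega(t)$ for $M\ge1$. Since $K$ is convex, $T$ and $f$ are uniformly continuous exactly when there are a modulus $\omega$ and a constant $L$ with
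$$\|Tx-Ty\|+\|f(x)-f(y)\|\le L\,\omega(\|x-y\|)\qquad(x,y\in K).\tag{3.1}$$
For $0<h\le1$ and integers $N\ge1$, put
$$\Psi(h,N)=\omega\big(h\,\omega(Nh)\big)+\frac{\omega(Nh)}N,\qquad\Omega(h)=\min_{1\le N\le1/h}\Psi(h,N).$$
Both functions are nondecreasing in $h$, and $\Psi(h',N)\le4\Psi(h,N)$ for $h'\le2h$. Taking $N=1$ shows that $\Omega(h)\le2\omega(h)$ for small $h$. We replace (C3) by

- **(C3′)** $\alpha_n\Omega(\alpha_n)=o(\beta_n)$.

If $\omega(t)=t$, then $\Omega(h)=h+h^2$, and (C3′) is (C3).

**Theorem 3.1.** *Let $E$ be any real Banach space. Assume (H) and (3.1), and suppose that $K$ is bounded or $F(T)\neq\emptyset$. Let $\{z_n\}$ be given by (1.1), with parameters satisfying (C1), (C2) and (C3′). Put $\varepsilon_n=\beta_n/(\mu_n\alpha_n+\beta_n)$. Then $\{z_n\}$ is bounded, $\|z_n-x(\varepsilon_n)\|\to0$, and $\|z_n-Tz_n\|\to0$.*

*Proof.* Estimates below are for large $n$, and $C$ denotes various constants independent of $n$. Put $h_n=\mu_n\alpha_n+\beta_n$ and $x_n=x(\varepsilon_n)$. Then $h_n/\alpha_n\to1$, $\varepsilon_n\to0$, and
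$$\Delta_n:=z_{n+1}-z_n=-\mu_n\alpha_nAz_n-\beta_nGz_n=-h_nB_{\varepsilon_n}z_n.\tag{3.2}$$
By (C2), the ratio of consecutive terms of each of $\{\alpha_n\},\{\beta_n\},\{\mu_n\}$ is $1+o(\beta_n)$. The same then holds for $\{h_n\}$ and $\{\varepsilon_n\}$. The sequences $\{x_n\}$ and $\{Gx_n\}$ are bounded, by the hypotheses and Lemma 2.2. So (2.5) gives
$$\|x_n-x_{n-1}\|=o(\beta_n).\tag{3.3}$$

*Step 1: choice of a delay.* Divide the indices into the finite intervals $\{n:2^{-i-1}<\alpha_n\le2^{-i}\}$. If $m$ is the last index of such an interval, choose $N\le1/\alpha_m$ with $\Psi(\alpha_m,N)=\Omega(\alpha_m)$, and set $N_n=N$ throughout the interval. Since $\alpha_m\le\alpha_n\le2\alpha_m$ there,
$$t_n:=N_n\alpha_n\le2,\qquad\Psi(\alpha_n,N_n)\le4\Omega(\alpha_n).\tag{3.4}$$

Conditions (C1) and (C2) imply $1/\alpha_n-1/\alpha_{n-1}\to0$ and $1/\beta_n-1/\beta_{n-1}\to0$. Thus $N_n=o(n)$. Summing these differences shows that, uniformly for $n-N_n\le k\le n$,
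$$\alpha_n/\alpha_k=1+o(t_n),\qquad\beta_n/\beta_k=1+o(t_n).$$
For these $k$ we therefore have $|\mu_k\alpha_k-\mu_n\alpha_n|+|\beta_k-\beta_n|\le C\alpha_nt_n$.

Let $M_n=1+\max_{k\le n}\|z_k\|$. By (3.1), $\|Az_k\|+\|Gz_k\|\le CM_n$ for $k\le n$. Using (3.2), (3.1) and $t_n\le\omega(t_n)$, we obtain in turn, for $n-N_n\le k\le n$,
$$\|\Delta_k\|\le CM_n\alpha_n,\qquad\|z_k-z_n\|\le CM_nt_n,\qquad\|\Delta_k-\Delta_n\|\le CM_n\alpha_n\omega(t_n).\tag{3.5}$$

*Step 2: an auxiliary sequence.* With $N=N_n$, define two points of $K$ by
$$y_n=\Big(1-\frac1N\Big)z_{n+1}+\frac1Nz_{n+1-N},\qquad y_n'=\Big(1-\frac1N\Big)z_n+\frac1Nz_{n-N}.$$
Then
$$y_n-z_n=\frac1N\sum_{k=n+1-N}^n(\Delta_n-\Delta_k),\qquad y_n-y_n'=\Delta_n+\frac{\Delta_{n-N}-\Delta_n}N.$$
The first identity and (3.5) give
$$\|y_n-z_n\|\le CM_n\alpha_n\omega(t_n).\tag{3.6}$$
The second identity and (3.2) give
$$y_n+h_nB_{\varepsilon_n}y_n-y_n'=h_n(B_{\varepsilon_n}y_n-B_{\varepsilon_n}z_n)+\frac{\Delta_{n-N}-\Delta_n}N.$$
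Hence, by (3.1) and (3.4)–(3.6),
$$\|y_n+h_nB_{\varepsilon_n}y_n-y_n'\|\le CM_n\alpha_n\Big[\omega\big(\alpha_n\omega(t_n)\big)+\frac{\omega(t_n)}N\Big]\le CM_n\alpha_n\Omega(\alpha_n).\tag{3.7}$$

We have $y_n'=y_{n-1}$ unless $n$ is the first index of one of the intervals in Step 1. In that case both points lie within $CM_n\alpha_n$ of $z_n$, by (3.5) at $n$ and $n-1$. The values of $\alpha_n$ at those first indices are summable. Thus
$$\|y_n'-y_{n-1}\|\le M_n\gamma_n,\qquad\text{where }\gamma_n\ge0\text{ and }\sum\gamma_n<\infty.\tag{3.8}$$

*Step 3: convergence.* Put $a_n=\|y_n-x_n\|$ and $\lambda_n=c\beta_n/(1+c\beta_n)$. Since $\varepsilon_nh_n=\beta_n$, inequality (2.4) gives
$$(1+c\beta_n)a_n\le\|y_n+h_nB_{\varepsilon_n}y_n-x_n\|.$$
Combining this with (3.3), (3.7), (3.8) and (C3′), we obtain
$$a_n\le(1-\lambda_n)a_{n-1}+M_n(\lambda_n\sigma_n+\gamma_n),\qquad0\le\sigma_n\to0.\tag{3.9}$$
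As $M_n$ is nondecreasing, iteration from a large index $m$ yields
$$a_n\le a_m+M_n\Big(\sup_{k>m}\sigma_k+\sum_{k>m}\gamma_k\Big)\qquad(n\ge m).$$
By (3.6), also $\|z_n\|\le\|x_n\|+a_n+CM_n\alpha_n$. Fixing $m$ large enough, we find a constant $C'$ with $\|z_n\|\le C'+M_n/2$ for all $n$. Hence $M_n\le2(1+C')$.

Lemma 2.1 now applies to (3.9) and gives $a_n\to0$. By (3.6), $\|z_n-x_n\|\to0$. Finally, $Ax_n=-\varepsilon_n(1-\varepsilon_n)^{-1}Gx_n\to0$, so $Az_n\to0$ by uniform continuity. □

**Theorem 3.2.** *Assume (G) in addition to the hypotheses of Theorem 3.1. Then $\{z_n\}$ converges strongly to the unique solution of (1.2).*

*Proof.* The path is bounded, so by Lemma 2.3 the points $x(\varepsilon_n)$ converge to that solution. Apply Theorem 3.1. □

Theorem 1.2 is the case in which $\omega(t)=t$, $K$ is bounded and $f$ is a contraction.

**Corollary 3.3.** *Assume (G), and let $0<\nu\le1$. Let $f:K\to K$ be a contraction and $T:K\to K$ a pseudocontraction with $\|Tx-Ty\|\le L(\|x-y\|^\nu+\|x-y\|)$. Suppose that $K$ is bounded or $F(T)\ne\emptyset$. If (C1) and (C2) hold and*
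$$\alpha_n^{\,1+\nu/(1-\nu+\nu^2)}=o(1-\mu_n),$$
*then (1.1) converges strongly to the unique solution of (1.2).*

*Proof.* Take $\omega(t)=t^\nu+t$, $d=1-\nu+\nu^2$ and $N=\lfloor h^{-\nu^2/d}\rfloor$. Then $1\le N\le1/h$, and $Nh$ is comparable to $h^{(1-\nu)/d}$. Consequently $h\,\omega(Nh)=O(h^{1/d})$ and $\omega(Nh)/N=O(h^{\nu/d})$. Thus $\Omega(h)=O(h^{\nu/d})$, and (C3′) holds. □

When $T$ is only continuous, we let the iterates determine the parameters. Start from $z_1\in K$, $k_1=2$ and $r_1=1/2$. Given $z_n$, $k=k_n$ and $r_n$, write $B=B_{1/k}$ and set
$$h_n=\frac{r_n}{1+\|Bz_n\|},\qquad s_n=h_1+\dots+h_n,\qquad z_{n+1}=z_n-h_nBz_n.\tag{3.10}$$
This is a step of (1.1) with $\mu_n=1-h_n/k$ and $\alpha_n=h_n(k-1)/(k-h_n)$, both of which lie in $(0,1)$. Call the step *good* if $\|Bz_{n+1}-Bz_n\|\le1/(k^2+s_n)$, and *bad* otherwise. Then put
$$(k_{n+1},r_{n+1})=\begin{cases}\big(k+1,\frac1{k+1}\big)&\text{if }\|Bz_{n+1}\|\le k^{-2},\\(k,r_n)&\text{if }\|Bz_{n+1}\|>k^{-2}\text{ and the step is good},\\(k,r_n/2)&\text{otherwise.}\end{cases}\tag{3.11}$$
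No step is rejected, and the rule uses no constant attached to $E$, $T$ or $f$.

**Theorem 3.4.** *Assume (H), and let $\{z_n\}$ be given by (3.10) and (3.11).*

(i) *In any real Banach space, $k_n\to\infty$, and whenever $k=k_n\ge3$,*
$$\|z_n-x(1/k)\|\le\frac{3+\|Gx(1/k)\|}{c(k-1)}.\tag{3.12}$$

(ii) *Assume also (G). If $F(T)\ne\emptyset$, then $\{z_n\}$ converges strongly to the unique solution of (1.2). Otherwise $\{z_n\}$ is unbounded.*

*Proof.* (i) Fix a value $k$ taken by $\{k_n\}$, and let $m$ be the first index at which it is taken. Write $B=B_{1/k}$, $x=x(1/k)$ and $e_n=Bz_{n+1}-Bz_n$. We consider the steps with $k_n=k_{n+1}=k$.

Each bad step among these halves $r_n$. Hence
$$\max\{h_n,\|z_{n+1}-z_n\|\}\le r_n,\qquad\sum_{n\text{ bad}}r_n\le\frac2k.\tag{3.13}$$
For a good step, the identity $z_{n+1}+h_nBz_{n+1}=z_n+h_ne_n$ and (2.4) give
$$\Big(1+\frac{ch_n}k\Big)\|z_{n+1}-x\|\le\|z_n-x\|+\frac{h_n}{k^2+s_n}.\tag{3.14}$$

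Suppose that $k_n=k$ for all $n\ge m$. We first show that $s_n\to\infty$, by an argument modelled on the construction of approximate solutions in [9, 12]. Assume instead that $\{s_n\}$ is bounded. Put $\tau_n=h_n$ for good steps and $\tau_n=0$ for bad ones. The vectors $w_n$ of Lemma 2.4 are then $h_ne_n$ and $z_{n+1}-z_n$ respectively, so their norms are summable. By (2.2) that lemma applies, and $\{z_n\}$ converges in $K$. By continuity, $\{Bz_n\}$ is bounded and $e_n\to0$. All late steps are therefore good, $r_n$ is eventually constant, and $\inf h_n>0$. This contradicts the boundedness of $\{s_n\}$.

So $s_n\to\infty$, and by (3.13) the sum of $h_n$ over good steps diverges. Apply Lemma 2.1 to (3.13) and (3.14), with $\lambda_n=ch_n/(k+ch_n)$ for good steps and $\lambda_n=0$ for bad ones. It gives $z_n\to x$, hence $Bz_n\to0$. The first case of (3.11) must then occur, a contradiction. Thus $k_n\to\infty$.

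Now let $k\ge3$. Then $\|B_{1/(k-1)}z_m\|\le(k-1)^{-2}$, so (2.3) and (2.5) give
$$\|z_m-x\|\le\frac{1+\|Gx\|}{c(k-1)}.$$
By (3.14), a good step satisfies $\|z_{n+1}-x\|\le\max\{\|z_n-x\|,1/(ck)\}$. The bad steps add at most $2/k$ in total. This proves (3.12).

(ii) If $F(T)\ne\emptyset$, then $x(1/k)$ converges to the solution of (1.2) by Lemma 2.3. By continuity $\{Gx(1/k)\}$ is bounded, and (3.12) gives the assertion. If $F(T)=\emptyset$, then $\|x(1/k)\|\to\infty$. By (2.3), the first iterate with $k_n=k+1$ lies within $1/(ck)$ of $x(1/k)$, so $\{z_n\}$ is unbounded. □

In Theorems 3.2 and 3.4 the parameters depend on $T$. To show that this is necessary, we consider all processes of the form
$$z_1=0,\qquad z_{n+1}=\sum_{i=1}^nb_{n,i}Tz_i,\tag{3.15}$$
with real coefficients fixed in advance. They include (1.1) with $z_1=0$ and $f\equiv0$. Call $T$ *admissible* if it is a uniformly continuous pseudocontraction from a closed subspace $Y$ of $E$ into the closed unit ball of $Y$, and $F(T)\ne\emptyset$.

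**Theorem 3.5.** *Let $E$ be the $\ell_2$-sum of Banach spaces $X_1,X_2,\dots$. Assume that there is $\gamma\in(0,1]$ such that, for each $\tau>0$,*
$$\rho_{X_m}(\tau)>\gamma\tau\quad\text{for infinitely many }m.\tag{3.16}$$
*Suppose that (3.15) converges to a fixed point for every Lipschitz admissible map with finite-dimensional domain. Then there is an admissible $T$ for which $\{z_n\}$ is not relatively compact. In particular, no process (3.15) converges strongly to a fixed point for all admissible maps.*

*Proof.* We use a gliding hump construction. Choose $\xi\in[2,3]$ such that
$$\xi\sum_{i\in S}b_{n,i}\ne1\qquad\text{for all }n\text{ and all }S\subset\{1,\dots,n\}.\tag{3.17}$$
Only countably many values are excluded.

We shall choose numbers $d_m>0$, with $d_1=1/4$ and $d_{m+1}\le d_m/2$, and apply Lemma 2.5 with $\delta=\delta_m:=\gamma d_m/34$. This will give planes $V_m$ in distinct summands, with bases $x_m,y_m$ and maps $D_m$ bounded by $d_m$.

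Write $z^i$ for the $V_i$-component of $z$. Let $P$ be the projection with $Px_i=x_i$ and $Py_i=0$. It has norm one, and its range is a Hilbert space with orthonormal basis $\{x_i\}$. Let $R$ be the radial retraction of that Hilbert space onto its ball of radius $1/2$. Then $RP$ is nonexpansive. Put
$$T_mz=RPz+\sum_{i\le m}D_iz^i,$$
and let $\{z_n^{(m)}\}\subset V_1\oplus\dots\oplus V_m$ be the sequence (3.15) for $T_m$. The duality map of an $\ell_2$-sum acts componentwise. So by Lemma 2.5(ii), maps of this form are pseudocontractions, and they remain so after addition of a constant vector.

Suppose that $d_1,\dots,d_m$ and the first $m-1$ planes have been chosen.

*Step 1: a model with constant drift.* Let $e$ be a unit vector in an unused summand. On $V_1\oplus\dots\oplus V_{m-1}\oplus\mathbb Re$, with $Pe=e$, define
$$Uz=RPz+\sum_{i<m}D_iz^i+\delta_me.$$
This is a Lipschitz pseudocontraction into the unit ball, and it has a fixed point by Brouwer's theorem. By hypothesis, its sequence $\{u_n\}$ from (3.15) converges to some $u\in F(U)$.

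Write $RPu=\theta Pu$ with $\theta\in(0,1]$, and let $s$ be the $e$-coordinate of $u$. Then $s=\theta s+\delta_m$. Hence $\theta<1$, $s>0$ and $\|Pu\|>1/2$. For $i<m$, both $u^i$ and $\delta_iy_i$ solve $v=\theta Pv+D_iv$. Lemma 2.5(ii) gives
$$\|u^i-\delta_iy_i\|^2\le\theta\|u^i-\delta_iy_i\|^2,$$
so $u^i=\delta_iy_i$. Thus $Pu=se$ and $s>1/2$. Let $\sigma_n$ be the $e$-coordinate of $u_n$, and fix $n_m$ with $\sigma_{n_m}>1/2$.

*Step 2: imitation of the model.* Let $\Lambda$ consist of the pairs $(s,w)$ such that $s\in\{\sigma_1,\dots,\sigma_{n_m}\}$ and $w=\delta_m\xi\sum_{i\in S}b_{n,i}$ for some $n\le n_m$ and $S\subset\{1,\dots,n\}$. By (3.17), $w\ne\delta_m$ on $\Lambda$. Lemma 2.5 and (3.16) provide $V_m,x_m,y_m,D_m$ in a summand containing none of the earlier planes. Identify $e$ isometrically with $x_m$.

We claim that, for $n\le n_m$,
$$z_n^{(m)}=u_n+w_ny_m\quad\text{with}\quad(\sigma_n,w_n)\in\Lambda.$$
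This holds for $n=1$, with $w_1=0$. Suppose that it holds up to some $n<n_m$. By Lemma 2.5(iv), for $i\le n$ the vector $T_mz_i^{(m)}$ equals $Uu_i+\delta_m\xi y_m$ if $w_i<\delta_m$, and $Uu_i$ otherwise. Substitution in (3.15) proves the claim for $n+1$.

By Lemma 2.5(i), the $V_m$-component of $z_{n_m}^{(m)}$ therefore has norm greater than $1/2$.

*Step 3: choice of $d_{m+1}$.* However the later planes are chosen, $T_m$ has Lipschitz constant at most $L_m=1+\sum_{i\le m}\operatorname{Lip}(D_i)$. Define
$$C_{m,1}=0,\qquad C_{m,n+1}=\sum_{i\le n}|b_{n,i}|(1+L_mC_{m,i}).$$
Choose $0<d_{m+1}\le d_m/2$ with $2d_{m+1}C_{m,n_m}\le1/4$. This completes the induction.

Let $Y$ be the closed span of all the planes, and define
$$Tz=RPz+\sum_{i=1}^\infty D_iz^i\qquad(z\in Y).$$
Then $\|Tz\|\le1$ and $\|Tz-T_mz\|\le2d_{m+1}$. In particular, $T$ is a uniform limit of Lipschitz maps. It is a pseudocontraction by Lemma 2.5(ii), and it fixes $\sum_i\delta_iy_i$ by Lemma 2.5(iii). So $T$ is admissible.

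Induction on $n$ gives $\|z_n-z_n^{(m)}\|\le2d_{m+1}C_{m,n}$. Hence, for every $m$, the $V_m$-component of $z_{n_m}$ has norm greater than $1/4$. On a relatively compact subset of $Y$, however, the $V_m$-components tend to zero uniformly. □

**Corollary 3.6.** *For each $\theta>0$ there is a uniformly convex, uniformly Gâteaux differentiable norm on $\ell_2$, with $\|z\|_2\le\|z\|\le\sqrt{1+\theta}\,\|z\|_2$, having the following property. For any sequences $\{\alpha_n\},\{\mu_n\}$ in $(0,1)$, there are a bounded closed convex set $K\ni0$ and a uniformly continuous pseudocontraction $T:K\to K$ with $F(T)\ne\emptyset$ such that (1.1), with $z_1=0$ and $f\equiv0$, does not converge strongly to a fixed point. If (C1)–(C3) hold, they can be chosen so that $\{z_n\}$ is not relatively compact.*

*Proof.* Let $X_m$ be $\mathbb R^2$ with the norm $(\|z\|_2^2+\theta\|z\|_{m+1}^2)^{1/2}$, and let $E$ be the $\ell_2$-sum of these spaces. The stated norm inequalities hold. Since $\|z\|^2-\|z\|_2^2$ is convex, $E$ is uniformly convex.

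Each $X_m$ is smooth and finite-dimensional. Hence $z\mapsto\langle y,Jz\rangle$ is uniformly continuous on bounded sets for finitely supported $y$, and by density for all $y$. So the norm is uniformly Gâteaux differentiable.

The norms of the $X_m$ converge, uniformly on bounded sets, to $(\|z\|_2^2+\theta\|z\|_\infty^2)^{1/2}$. This norm is not differentiable at $(1,1)$. By convexity, its modulus of smoothness is at least $2\gamma\tau$ for some $\gamma\in(0,1]$ and all $\tau>0$. This gives (3.16).

Apply Theorem 3.5, and restrict the resulting map to the unit ball $K$ of its domain. For the last assertion, note that (G) holds by the Browder–Göhde–Kirk theorem. Under (C1)–(C3), Theorem 3.2 thus supplies the convergence for Lipschitz maps assumed in Theorem 3.5. □

**Remarks 3.7.** (A) Parameters satisfying (C1), (C2) and (C3′) exist for every modulus. Take $\alpha_n=(n+n_0)^{-1/2}$ and $\beta_n=\alpha_n\sqrt{\omega(\alpha_n)}$, with $n_0$ large. Then $\beta_n\ge(n+n_0)^{-3/4}$, and concavity gives $\beta_{n-1}/\beta_n=1+O(1/n)$. The three conditions follow from these facts and from $\Omega\le2\omega$ near $0$.

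(B) For $\alpha_n=(n+1)^{-a}$ and $\mu_n=1-(n+1)^{-b}$, Corollary 3.3 applies when
$$0<a<b<\min\Big\{1,\ \frac{1+\nu^2}{1-\nu+\nu^2}\,a\Big\}.$$
The choice $a=1/3$, $b=1/2$ proposed in [18] thus works for all $\nu>(3-\sqrt5)/2\approx0.382$. Theorem 1.2 covers $\nu=1$, and the condition $\alpha_n^{1+\nu}=o(\beta_n)$ covers $\nu>1/2$.

(C) Condition (3.16) holds for $\ell_2(X)$ whenever $X$ is not uniformly smooth, so Theorem 3.5 applies to all such spaces.

(D) The recent preprint [15] states that every nonempty bounded closed convex subset of a real reflexive Banach space has the f.p.p. Granting that result, the f.p.p. assumption can be deleted from (G). None of our proofs relies on it.

(E) We do not know whether the exponent in Corollary 3.3 is optimal for $0<\nu<1$. We also claim no rate for $k_n\to\infty$ in Theorem 3.4. For rates of asymptotic regularity of Bruck's iteration with Lipschitz maps, see [11].

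## References

[1] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. **48** (1974), 114–126.

[2] C. E. Chidume and A. Udomene, *Strong convergence theorems for uniformly continuous pseudocontractive maps*, J. Math. Anal. Appl. **323** (2006), 88–99.

[3] C. E. Chidume and H. Zegeye, *Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps*, Proc. Amer. Math. Soc. **132** (2004), 831–840.

[4] C. E. Chidume and H. Zegeye, *Convergence theorems for fixed points of demicontinuous pseudocontractive mappings*, Fixed Point Theory Appl. **2005**, 67–77.

[5] F. Cianciaruso, G. Marino, L. Muglia and H. Zhou, *Strong convergence of viscosity methods for continuous pseudocontractions in Banach spaces*, J. Appl. Math. Stoch. Anal. **2008**, Article ID 149483.

[6] K. Deimling, *Zeros of accretive operators*, Manuscripta Math. **13** (1974), 365–374.

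[7] J. S. Jung, *Iterative methods for pseudocontractive mappings in Banach spaces*, Abstr. Appl. Anal. **2013**, Article ID 643602.

[8] K. S. Kazimierski, *Adaptive Mann iterations for nonlinear accretive and pseudocontractive operator equations*, Math. Commun. **13** (2008), 33–44.

[9] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.

[10] D. Körnlein, *Quantitative results for Bruck iterations of demicontinuous pseudocontractions*, arXiv:1610.00515.

[11] D. Körnlein and U. Kohlenbach, *Effective rates of convergence for Lipschitzian pseudocontractive mappings in general Banach spaces*, Nonlinear Anal. **74** (2011), 5253–5267.

[12] R. H. Martin Jr., *Differential equations on closed subsets of a Banach space*, Trans. Amer. Math. Soc. **179** (1973), 399–414.

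[13] C. H. Morales, *Strong convergence of path for continuous pseudo-contractive mappings*, Proc. Amer. Math. Soc. **135** (2007), 2831–2838.

[14] C. H. Morales and J. S. Jung, *Convergence of paths for pseudo-contractive mappings in Banach spaces*, Proc. Amer. Math. Soc. **128** (2000), 3411–3419.

[15] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, September 24, 2026, github.com/openai/math.

[16] S. Reich, *Iterative methods for accretive sets*, in Nonlinear Equations in Abstract Spaces, Academic Press, New York, 1978, 317–326.

[17] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[18] A. Udomene, *Fixed point variational solutions for uniformly continuous pseudocontractions in Banach spaces*, Fixed Point Theory Appl. **2006**, Article ID 69758.

[19] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), 240–256.
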